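# Divergence of Individualized and Global Feature Attributions for Gradient Boosted Trees under Row Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** PreDecomp, path-dependent TreeSHAP and TreeInner explain a boosted ensemble by adding up one term per tree. We ask whether these sums converge as trees are added on a fixed training set. Without row subsampling they always do. With row subsampling, PreDecomp and TreeSHAP diverge for every maximum depth of at least two, every learning rate and every positive $\ell_2$ penalty, under a condition on only four training rows. For fully grown trees on discrete features we find the rate. The predictions keep fluctuating within $O(n^{-1/2})$ of the least-squares fit, while the attributions of $M$ trees spread at the scale $\sqrt{M/n}$. The limiting constant is always positive for PreDecomp, and it is positive for TreeSHAP exactly when the features are dependent. In the same setting, the out-sample TreeInner score of a noisy feature grows linearly in $M$, and the growth rates of all scores are independent of the regression function.

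## 1 INTRODUCTION

Gradient boosted trees are a standard model for tabular data, and they are routinely interpreted through feature attributions. An individualized feature attribution (IFA) divides one prediction among the features. A global feature attribution (GFA) gives each feature one overall score.

The fastest methods work tree by tree. The Saabas method (Saabas, 2014) and path-dependent TreeSHAP (Lundberg et al., 2018) are of this kind. So are the two proposals of Sun (2022). PreDecomp adapts the Saabas method to $\ell_2$ regularization. TreeInner adds up the inner products between each tree's IFA and the current residuals on a validation set, and in Sun's experiments it gives noisy features negative scores.

Each of these quantities is a partial sum of a series, with one term per boosting round. *Does the series converge?*

The question matters when each tree is fitted to a random subsample of rows (Friedman, 2002). Once the signal has been learned, each tree fits some subsampling noise, and later trees remove it. These contributions cancel in the prediction. They need not cancel in the attribution, because the tree that removes an error may credit a different feature from the tree that introduced it. We obtain the following results.

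- If node values are computed from all rows, then PreDecomp, TreeSHAP and TreeInner converge absolutely, however the splits are chosen (Proposition 1).
- With row subsampling, PreDecomp and TreeSHAP diverge at every maximum depth $D\ge2$ (Proposition 2).
- For fully grown trees, the attributions obey a central limit theorem in the number of trees while the predictions stay bounded. We compute the variance for large samples and determine when it is positive (Propositions 3 and 4).
- In that setting, out-sample TreeInner loses its debiasing effect. With PreDecomp it becomes proportional to the expected total gain of a tree fitted to pure noise (Proposition 5).

### 1.1 Related Works

**Individualized Feature Attribution (IFA)** The closest work is Filom et al. (2023). They exhibit two trees that compute the same function but have different path-dependent TreeSHAP values, and they note the same defect in the Saabas method. Both methods therefore violate the implementation invariance axiom of Sundararajan et al. (2017). Such a discrepancy is bounded for one tree, and it might average out in a trained ensemble. Indeed, Lundberg et al. (2019) report that Saabas values approximate Shapley values better as trees are added. We prove that subsampled boosting accumulates the discrepancy without bound.

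Sun (2022) considers the limit of many trees only for infinite data and without subsampling. Caraker et al. (2026a,b) study unstable rankings across retrained models with collinear features. The effect studied here occurs within one run, and for PreDecomp it is present at full order for independent features.

**Global Feature Attribution (GFA)** Held-out data has been used to correct the bias of total gain in random forests (Li et al., 2019; Zhou and Hooker, 2021) and in boosting (Sun, 2022; Zhang et al., 2023). We identify a bias that comes from the dependence between successive trees, which evaluating TreeInner on held-out data does not remove. We are not aware of earlier limit theorems for attributions along a subsampled boosting path.

### 1.2 Organization

Section 2 treats PreDecomp and TreeSHAP, and Section 3 treats TreeInner and total gain. Section 4 works out two examples, and Section 5 discusses remedies and limitations. The supplementary Sections 6 and 7 contain the proofs.

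## 2 INDIVIDUALIZED FEATURE ATTRIBUTIONS

### 2.1 Background and Notations

The training rows are $(\mathbf x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $i\le n$. We use the squared loss, a learning rate $\alpha\in(0,1]$ and a penalty $\lambda\ge0$. Tree $m$ is $f_m$, and $f_{[M]}=\sum_{m\le M}f_m$ with $f_{[0]}=0$.

In round $m$, each row enters the subsample $S_m$ independently with probability $q$. For a node $t$, let $N_t$ be the number of rows of $S_m$ in $t$, and let $G_t$ be the sum of their residuals $y_i-f_{[m-1]}(\mathbf x_i)$. As in Chen and Guestrin (2016) and Sun (2022), the value of $t$ and the gain of splitting it into $t',t''$ are

$$p_m(t)=\frac{\alpha G_t}{N_t+\lambda},\qquad \frac{G_{t'}^2}{N_{t'}+\lambda}+\frac{G_{t''}^2}{N_{t''}+\lambda}-\frac{G_t^2}{N_t+\lambda}.$$

The tree predicts $p_m(t)$ on each leaf $t$, and it is zero if $S_m$ is empty. Splits maximize the gain, with ties broken by a fixed rule. Thresholds lie midway between consecutive values of a feature among the node's subsampled rows.

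We write $\phi_{m,k}(\mathbf x)$ for the attribution of feature $k$ in tree $m$, and $\phi_{[M],k}=\sum_{m\le M}\phi_{m,k}$.

**Definition 1** (PreDecomp). $\phi_{m,k}(\mathbf x)$ is the sum of $p_m(\text{child})-p_m(\text{parent})$ over the splits on feature $k$ along the path of $\mathbf x$.

**Definition 2** (TreeSHAP, path-dependent). For a set $J$ of features, compute $v_{\mathbf x}(J)$ by descending the tree. At a split on a feature in $J$, follow $\mathbf x$. At any other split, average the two children with weights proportional to $N_{t'}$ and $N_{t''}$. Then

$$\phi_{m,k}(\mathbf x)=\sum_{J\not\ni k}\frac{|J|!\,(p-|J|-1)!}{p!}\big(v_{\mathbf x}(J\cup\{k\})-v_{\mathbf x}(J)\big).$$

Both IFAs are locally accurate, meaning that $f_{[M]}-\sum_k\phi_{[M],k}$ is constant in $\mathbf x$. For a given subsample and tree structure, both are linear in the residuals.

**Definition 3** (TreeInner). For validation rows $(\mathbf x_i',y_i')$,

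$$\operatorname{GFA}_M(k)=\alpha^{-1}\sum_{m\le M}\sum_i\phi_{m,k}(\mathbf x_i')\big(y_i'-f_{[m-1]}(\mathbf x_i')\big).$$

Unless stated otherwise, the data are fixed and probabilities refer to the subsamples.

### 2.2 Boosting without Row Subsampling

**Proposition 1** (Absolute Convergence). *Suppose that node values are computed from all $n$ rows. The splits may be chosen in any way that leaves a row in every leaf. Then, for both IFAs,*

$$\sum_m\sup_{\mathbf x}|\phi_{m,k}(\mathbf x)|<\infty,$$

*and $\operatorname{GFA}_M(k)$ converges as $M\to\infty$.*

*Proof.* Deferred to Section 7.1.

### 2.3 Divergence at Every Depth

We first use the usual stopping rule: a node is split if its depth is less than $D$ and its best gain is positive. Write $\operatorname{osc}(g)=\max_{i,j}|g(\mathbf x_i)-g(\mathbf x_j)|$.

**Proposition 2** (Divergence). *Let $D\ge2$, $\lambda>0$, $\alpha\in(0,1]$ and $q\in(0,1)$. Suppose that the training set has rows $i_0,i_0',i_1,i_2$ such that*

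- *$\mathbf x_{i_0}=\mathbf x_{i_0'}$ and $y_{i_0}\ne y_{i_0'}$;*
- *for $k=1,2$, the vector $\mathbf x_{i_k}$ differs from $\mathbf x_{i_0}$ in feature $k$ and in no other feature.*

*Let $\Lambda_M=\phi_{[M],2}(\mathbf x_{i_2})-\phi_{[M],2}(\mathbf x_{i_1})$ for PreDecomp, and $\Lambda_M=\phi_{[M],1}(\mathbf x_{i_1})$ for TreeSHAP. Then, for every $H>0$ and all real-valued maps $u_M$,*

$$\mathbb P\Big(\operatorname{osc}(f_{[M]})\le H,\ \big|\Lambda_M-u_M(f_{[M]})\big|\le H\Big)\longrightarrow0.\tag{1}$$

*Consequently $\max_{k,i}|\phi_{[M],k}(\mathbf x_i)|\to\infty$ in probability for both IFAs. For PreDecomp, also $\max_k\operatorname{osc}(\phi_{[M],k})\to\infty$ in probability.*

*Proof.* Deferred to Section 7.2.

Nothing is assumed about the other rows. By (1), the attributions move away from every function of the fitted model even when that model stays bounded. The proof finds two subsamples whose order affects the attribution but not the model.

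### 2.4 Rate of Divergence

The subsamples used for Proposition 2 are rare. We now turn to a setting in which the effect of typical subsamples can be computed.

**Definition 4** (Fully Grown Setting). The rows are the first $n$ terms of an iid sequence distributed as $(X,Y)$, and the following hold.

- $X$ takes values in a finite grid $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$, with $p\ge2$ and every $|\mathcal X_k|\ge2$.
- $|Y|\le B$, and every cell $c\in\mathcal X$ has $\pi_c=\mathbb P(X=c)>0$ and $\sigma_c^2=\operatorname{Var}(Y\mid X=c)>0$.
- $\alpha,q\in(0,1)$ and $\lambda\ge0$.
- A subsample that misses a cell is redrawn, and nodes are split greedily until every leaf is one cell.

The probability of a redraw is exponentially small in $n$. The regression function $f^*=\mathbb E(Y\mid X=\cdot)$ and the dependence among the features are otherwise arbitrary.

A *reading* is a fixed linear combination $\Lambda_M=\sum_{k,c}b_{k,c}\,\phi_{[M],k}(c)$. Examples are a single attribution value and the difference of two values.

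For a fully grown tree $T$ and $z\in\mathbb R^{\mathcal X}$, let $A_k^Tz\in\mathbb R^{\mathcal X}$ be the attribution of feature $k$ when the leaves carry $z$, the cells have weights $\pi$, and $\lambda=0$. Let $T(z)$ be the greedy tree for $z$ with these weights. Put

$$a_T(z)=\sum_{k,c}b_{k,c}(A^T_kz)(c),\qquad a(z)=a_{T(z)}(z).$$

Let $\zeta$ have independent coordinates $\zeta_c\sim\mathcal N(0,\sigma_c^2/\pi_c)$. The nonlinearity of the reading is measured by

$$\tau^2=\min_{L\text{ linear}}\mathbb E\big(a(\zeta)-L(\zeta)\big)^2.$$

**Proposition 3** (Rate of Divergence). *In the fully grown setting, the following hold for almost every data sequence, for either IFA and for every reading.*

1. *We have $|f_{[M]}|\le B$ for all $M$, and*
$$\lim_{n\to\infty}\lim_{M\to\infty}n\,\mathbb E\big(f_{[M]}(c)-\bar y_c\big)^2=\frac{\alpha(1-q)}{(2-\alpha)q}\cdot\frac{\sigma_c^2}{\pi_c},$$
*where $\bar y_c$ is the mean training label in cell $c$.*
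2. *For every large $n$ there are constants $v_n,s_n$ such that*
$$\frac{\Lambda_M-Mv_n}{\sqrt M}\Rightarrow\mathcal N(0,s_n^2)\qquad(M\to\infty).$$
3. *As $n\to\infty$, we have $\sqrt n\,v_n\to0$ and $ns_n^2\to s^2$, where*
$$\Big(1-\frac{\alpha^2}4\Big)s_*^2\le s^2\le s_*^2,\qquad s_*^2=\frac{2\alpha^2(1-q)}{(2-\alpha)q}\,\tau^2.$$

*Proof.* Deferred to Section 7.3, where Eq. (8) gives $s^2$ exactly.

If $\tau>0$, then on any large enough training set from the sequence, $|\Lambda_M|\to\infty$ in probability while the predictions remain accurate. The next result says when this happens.

**Proposition 4** (Positivity of the Rate). *We have $\tau=0$ if and only if $a_T$ is the same for all fully grown trees $T$. In particular:*

1. *For PreDecomp, $\tau>0$ for every value $\phi_{[M],k}(c)$. The same holds for every difference $\phi_{[M],k}(c)-\phi_{[M],k}(c')$ with $c\ne c'$ and $c_k=c_k'$.*
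2. *For TreeSHAP, $\tau=0$ for all readings if $X_1,\dots,X_p$ are mutually independent. Otherwise $\tau>0$ for some difference $\phi_{[M],k}(c)-\phi_{[M],k}(c')$.*

*Proof.* Deferred to Section 7.4.

Thus any failure of implementation invariance among the maps $a_T$ makes the reading diverge. Since differences diverge, centering the attributions does not help.

## 3 GLOBAL FEATURE ATTRIBUTIONS

Let $\operatorname{TotalGain}_M(k)$ be the sum of the gains of all splits on feature $k$ in the first $M$ trees. With $\langle z,z'\rangle_\pi=\sum_c\pi_cz_cz_c'$, define

$$\Gamma_k=\mathbb E\big\langle A_k^{T(\zeta)}\zeta,\ \zeta\big\rangle_\pi .$$

For PreDecomp, Proposition 3 of Sun (2022) states that the total gain of feature $k$ in tree $m$ equals

$$\alpha^{-1}\sum_{i\in S_m}\phi_{m,k}(\mathbf x_i)\big(y_i-f_{[m-1]}(\mathbf x_i)\big).\tag{2}$$

In that case $\Gamma_k$ is the expected total gain of feature $k$ in one tree fitted to the pure noise $\zeta$.

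**Proposition 5** (TreeInner Forgets the Regression Function). *Consider the fully grown setting, with an independent validation sample of size $n$.*

1. *For fixed data with $n$ large, $\operatorname{GFA}_M(k)/M$ converges almost surely to a constant $\gamma_{n,k}$. This constant depends on the two samples only through their feature vectors and their noise terms $y-f^*(\mathbf x)$.*
2. *As $n\to\infty$, in probability over the data,*
$$\gamma_{n,k}\to\frac{\alpha(1-q)}{(2-\alpha)q}\,\Gamma_k .$$
*For PreDecomp, and for TreeSHAP with independent features, $\Gamma_k>0$ for every $k$.*
3. *With $\Gamma_k$ computed for PreDecomp, almost surely*
$$\lim_{n\to\infty}\lim_{M\to\infty}\frac{\operatorname{TotalGain}_M(k)}M=\frac{2(1-q)}{2-\alpha}\,\Gamma_k .$$

*Proof.* Deferred to Section 7.5.

So with PreDecomp, and with probability tending to one over the data, the out-sample score of every noisy feature tends to $+\infty$. After normalization, out-sample TreeInner and in-sample total gain have the same iterated limit $\Gamma_k/\sum_j\Gamma_j$, which does not involve $f^*$.

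**Remark 1.** The growth arises because each tree partly undoes the subsampling noise of its predecessors. TreeInner credits this improvement but does not charge the tree for the noise that it adds. If $f_{[m-1]}$ is replaced by $(f_{[m-1]}+f_{[m]})/2$ in Definition 3, the limit in part 2 becomes zero. Section 7.5 proves this too.

## 4 CASE STUDY

### 4.1 Two Independent Binary Features

Let $X$ be uniform on $\{\pm1\}^2$ and let all $\sigma_c=\sigma$. Then $\zeta(\mathbf x)=w_0+w_1x_1+w_2x_2+w_{12}x_1x_2$, with independent $\mathcal N(0,\sigma^2)$ coefficients. The root splits on feature 1 when $|w_1|>|w_2|$, and PreDecomp gives the interaction to the feature that is split second. The attribution of feature 1 is therefore

$$w_1x_1+\tfrac12w_{12}x_1x_2+\tfrac12w_{12}x_1x_2\operatorname{sign}(|w_2|-|w_1|).$$

The last term is orthogonal to all linear functions of $\zeta$. Hence $\tau^2=\sigma^2/4$ for every attribution value. We also get $\Gamma_1=\Gamma_2=3\sigma^2/2$.

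Take $\alpha=0.3$ and $q=1/2$. The limiting formulas give a standard deviation of about $0.84\,\sigma/\sqrt n$ for a prediction and $0.16\,\sigma\sqrt{M/n}$ for an attribution. The TreeInner scores of the two features grow at the same limiting rate, even if $Y$ depends on $X_1$ alone.

### 4.2 A Convergent Model with Divergent Attributions

A variant with stratified subsampling shows that convergence of the model is no protection. Take $\lambda=0$, fully grown trees and the following eight rows.

| Cell | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Labels | $2,-1,-1$ | $-2,1,1$ | $0$ | $0$ |

In round $m$, draw one row uniformly from each cell and use the learning rate $\alpha_m=1/(m+1)$. The prediction in a cell is then the sum of its drawn labels divided by $m+1$. It converges almost surely to the least-squares fit, which is zero. At $(1,0)$, every tree predicts exactly zero.

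Let $g\in(-1,2)$ and $h\in(-2,1)$ be the current predictions at $(0,0)$ and $(0,1)$, and let $u,v$ be the residuals drawn there. The root gains of features 1 and 2 are $(u+v)^2/4$ and $(u-v)^2/4$. So PreDecomp gives

$$\phi_{m,2}(1,0)=\alpha_m\,\frac{u-v}4\,\mathbf 1(uv<0).$$

We have $uv<0$ exactly when the drawn labels are $(2,-2)$ or $(-1,1)$, which have probabilities $1/9$ and $4/9$. The conditional mean of $\phi_{m,2}(1,0)$ is thus $\alpha_m\big(-\frac19-\frac5{36}(g-h)\big)$. The martingale part converges because $\sum\alpha_m^2<\infty$, and $g,h\to0$. Hence

$$\phi_{[M],2}(1,0)\big/\log M\to-\tfrac19\quad\text{almost surely.}$$

## 5 DISCUSSION

Attributions computed tree by tree keep a record of subsampling noise that the model has already discarded. Our results suggest three remedies.

- Choose the splits on a subsample but compute node values from all rows. Proposition 1 then applies.
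- Use an IFA that depends only on the fitted function. Interventional SHAP with a fixed background is bounded by $2\sup|f_{[M]}|$.
- Evaluate TreeInner at the midpoint of each step. This removes its leading growth term (Remark 1).

### 5.1 Limitations

We treat only the squared loss. Proposition 2 needs a repeated feature vector, gives no useful rate, and does not assert that the predictions are stable. Propositions 3 and 5 need fully grown trees on a finite grid, and they take $M\to\infty$ before $n\to\infty$. The rate for shallow trees on many features remains open. For TreeSHAP with independent features we prove that $ns_n^2\to0$, which does not exclude slower divergence. We report no experiments.

### 5.2 Societal Impact

Attributions of boosted trees are used to justify decisions about people. Our results show that two checkpoints of one training run can make nearly identical predictions and give very different reasons for them. Monitoring the validation loss will not reveal this.

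---

# Supplementary Materials

## 6 THE STATIONARY REGIME

This section concerns the fully grown setting. Let $n_c$ be the number of rows in cell $c$. Fix a data sequence along which $n_c/n\to\pi_c$ and the within-cell variances tend to $\sigma_c^2$; almost every sequence qualifies. We take $n$ large. Constants in this section do not depend on $n$ or on the round.

### 6.1 The Recursion

Let $N_{m,c}\ge1$ count the rows of $S_m$ in cell $c$. Define vectors in $\mathbb R^{\mathcal X}$ by

$$Z_{m,c}=\frac{\sqrt n}{N_{m,c}}\sum_{i:\,\mathbf x_i=c}\big(\mathbf 1(i\in S_m)-q\big)(y_i-\bar y_c),\qquad w_{m,c}=\frac{N_{m,c}}{N_{m,c}+\lambda}.$$

The subsample mean in cell $c$ is $\bar y_c+Z_{m,c}/\sqrt n$. The pairs $(N_{m,c},Z_{m,c})$ are independent across rounds and across cells, since redrawing conditions each cell separately. With $\kappa=(1-q)/q$, they satisfy:

- (a) $\mathbb E(Z_m\mid N_m)=0$, by exchangeability within cells.
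- (b) $(N_m/n,Z_m)\Rightarrow(q\pi,\sqrt\kappa\,\zeta)$, by the Lindeberg theorem.
- (c) Every moment of $Z_{m,c}$ and of $n/N_{m,c}$ is bounded in $n$.

For (c), apply Hoeffding's inequality to the sum on the event $N_{m,c}\ge qn_c/2$. The complement has exponentially small probability, and there $|Z_{m,c}|\le2B\sqrt n$ and $n/N_{m,c}\le n$.

Every leaf is one cell. So, whatever the order of the splits, the scaled model $\sqrt n(f_{[m]}-\bar y)$ satisfies the coordinatewise recursion

$$F_m=F_{m-1}+\alpha w_mR_m,\qquad R_m=Z_m-F_{m-1}.\tag{3}$$

Here $R_m/\sqrt n$ is the vector of mean subsample residuals. With $\theta=1-\alpha/(1+\lambda)$, we have $1-\alpha\le1-\alpha w_{m,c}\le\theta<1$.

Extend the rounds to all $m\in\mathbb Z$. From now on $F_m$ denotes the stationary solution of (3):

$$F_m=\sum_{j\ge0}u_{m,j}Z_{m-j},\qquad u_{m,j}=\alpha w_{m-j}\prod_{0\le i<j}(1-\alpha w_{m-i}).$$

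Its coordinates are independent, and its moments are bounded in $n$.

Let $T_m$ be the greedy tree for $(N_m,R_m)$. Its attribution for feature $k$ is $\alpha n^{-1/2}A_{m,k}R_m$, where the matrix $A_{m,k}$ depends only on $(T_m,N_m)$. These matrices are uniformly bounded. For a fixed tree $T$ they tend to $A_k^T$ when $n\to\infty$ and $N_m/n\to q\pi$.

### 6.2 Near Ties Are Rare

The tree is a discontinuous function of the residuals. We therefore need to control near ties at all scales, although each $Z_m$ is discrete.

**Lemma 1.** *There are $C$ and $\eta\in(0,1]$ such that $\mathbb P(|F_{0,c}-x|\le\varepsilon)\le C\varepsilon^\eta$ for all $c$, $x$ and $\varepsilon>0$.*

*Proof.* Drop the index $c$ and write $u_j=u_{0,j}$. Given all counts, draw conditionally independent copies $Z'_{-j}$ of $Z_{-j}$, and put $V_j=Z_{-j}-Z'_{-j}$. By Jensen's inequality,

$$\mathbb P(|F_0-x|\le\varepsilon)^2\le\mathbb P\Big(\Big|\sum_ju_jV_j\Big|\le2\varepsilon\Big).\tag{4}$$

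By (a)–(c), $\mathbb EV_j^2=2\mathbb EZ_0^2$ is bounded below and $\mathbb EV_j^4$ is bounded above. The Paley–Zygmund and Markov inequalities give $\delta,H,p_0>0$ such that $\delta\le|V_j|\le H$ with probability at least $p_0$. Call such an index good. These events are independent across $j$.

Choose $L$ with $(1+\lambda)\theta^LH/\delta\le1/3$, and consider the good indices among $L,2L,\dots,JL$. Since $u_{j+i}/u_j\le(1+\lambda)\theta^i$, each corresponding term $|u_jV_j|$ is at least three times the next. All of these terms are at least

$$d_J=\delta\alpha(1-\alpha)^{JL}/(1+\lambda).$$

Distinct choices of their signs therefore give sums at least $d_J$ apart.

Condition on the counts, on all $|V_j|$, and on the remaining signs. The selected signs are then independent and uniform. If $d_J>4\varepsilon$, at most one choice of them satisfies the event on the right of (4). Averaging over the number of good indices bounds its probability by $(1-p_0/2)^J$. For small $\varepsilon$, take the largest $J$ with $d_J>4\varepsilon$; larger $\varepsilon$ are covered by increasing $C$. ∎

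**Lemma 2.** *There are random margins $\Delta_m\ge0$ with $\mathbb P(\Delta_m\le\varepsilon)\le C\varepsilon^\eta$ such that $(N_m,R')$ has greedy tree $T_m$ whenever $2\|R'-R_m\|_1<\Delta_m$.*

*Proof.* Consider a split $s$ of a box $t$ of the grid into $t',t''$. Put $a=N_{t'}+\lambda$, $b=N_{t''}+\lambda$ and

$$\ell_s(R)=\sqrt{\frac{ab}{(a+b)n}}\Big(\frac1a\sum_{c\in t'}N_{m,c}R_c-\frac1b\sum_{c\in t''}N_{m,c}R_c\Big).$$

The gain of $s$ equals

$$\ell_s(R_m)^2+\frac{G_t^2}{N_t+2\lambda}-\frac{G_t^2}{N_t+\lambda}.$$

Only the first term depends on $s$. Thus the tree is determined by the signs of the finitely many forms $\ell_s\pm\ell_{s'}$, where $s\ne s'$ split the same box. Let $\Delta_m$ be the least absolute value of these forms at $R_m$.

The coefficients of $\ell_s$ on $t$ have absolute values in $[\omega,1]$, where $\omega=\big(\min_cN_{m,c}/(n+2\lambda)\big)^{3/2}$. The upper bound gives the claim about $R'$.

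Distinct splits induce distinct bipartitions of a box. So the coefficients of $\ell_s$ and $\ell_{s'}$ agree in sign at some cell and disagree at another. Each of $\ell_s\pm\ell_{s'}$ therefore has a coefficient of size at least $\omega$, say at $c$. Condition on round $m$ and on all coordinates of $F_{m-1}$ except $c$. Lemma 1 and a union bound give $\mathbb P(\Delta_m\le\varepsilon)\le C\varepsilon^\eta\,\mathbb E\omega^{-\eta}$, and the expectation is bounded by (c). ∎

**Lemma 3.** *Fix $n$, and drive the actual process and the stationary process with the same subsamples. The differences between their per-round attributions, TreeInner terms and total gains are almost surely summable.*

*Proof.* By (3), the two residual vectors differ by $O(\theta^m)$. By Lemma 2 and the Borel–Cantelli lemma, $\Delta_m>\theta^{m/2}$ for all large $m$. So the two trees eventually coincide. For fixed $n$ all variables are bounded, and the remaining differences are $O(\theta^m)$. ∎

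### 6.3 The Gaussian Limit

Let $n\to\infty$. Truncating the series for $F_m$ and using (b) and (c), the finite-dimensional distributions of $(Z_m,F_m,R_m)$ converge to those of the stationary Gaussian process

$$F_m^\infty=(1-\alpha)F_{m-1}^\infty+\alpha Z_m^\infty,\qquad R_m^\infty=Z_m^\infty-F_{m-1}^\infty .$$

Here the $Z_m^\infty$ are independent copies of $\sqrt\kappa\,\zeta$. Put $\Sigma=\operatorname{Cov}\zeta$ and $\nu=2\kappa/(2-\alpha)$. Direct computation gives

$$\operatorname{Cov}F_m^\infty=\tfrac\alpha2\nu\Sigma,\qquad \operatorname{Cov}R_m^\infty=\nu\Sigma,\qquad \mathbb E(F_{m-1}^\infty\mid R_m^\infty)=-\tfrac\alpha2R_m^\infty,\tag{5}$$

$$\operatorname{Cov}(R_0^\infty,R_j^\infty)=\rho_j\,\nu\Sigma,\qquad\rho_j=-\tfrac\alpha2(1-\alpha)^{j-1}\quad(j\ge1).\tag{6}$$

In the limit, ties lie on finitely many hyperplanes and have probability zero. By the continuous mapping theorem, $A_{m,k}R_m$ converges jointly with the variables above to $A_k^{T(R_m^\infty)}R_m^\infty$. Means and second moments also converge, because fourth moments are bounded.

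## 7 PROOFS

### 7.1 Proof for Proposition 1

The argument adapts the induction used for products of projections by Meshulam (1996) and Güntürk and Thao (2019).

Each round updates the residual vector $r\in\mathbb R^n$ by

$$r\mapsto r-\alpha Pr,\qquad P=\sum_{\text{leaves }t}\frac{\mathbf 1_t\mathbf 1_t^\top}{N_t+\lambda}.$$

These matrices form a finite family, and $0\preceq P\preceq I$. Hence

$$\|r\|^2-\|r-\alpha Pr\|^2\ge\alpha\,r^\top Pr\ge\|\alpha Pr\|^2.\tag{7}$$

For a finite run of updates, let $\mathcal L$ be the sum of the step lengths and $\mathcal D$ the decrease in $\|r\|^2$. We show by induction that $\mathcal L\le C_j\sqrt{\mathcal D}$ for every run that uses at most $j$ distinct matrices. The case $j=0$ is trivial.

Take a run that uses exactly $j$ matrices, and let $\Pi$ project orthogonally onto the sum of their ranges. Cut the run into consecutive shortest segments that use all $j$ matrices, followed by a remainder that uses fewer. Removing the last step of a segment leaves at most $j-1$ matrices. By induction and (7), every piece satisfies $\mathcal L\le(C_{j-1}+1)\sqrt{\mathcal D}$.

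Consider a complete segment that starts at $r$. Each of the $j$ matrices is applied at a point within distance $\mathcal L$ of $r$, so $\alpha\|Pr\|\le2\mathcal L$ for each of them. Since $\max_P\|P\cdot\|$ is a norm on the range of $\Pi$, we obtain $\|\Pi r\|^2\le C\mathcal D$.

All steps lie in the range of $\Pi$, so $\mathcal D$ is also the decrease in $\|\Pi r\|^2$. Each complete segment therefore contracts $\|\Pi r\|$ by a fixed factor. Summing a geometric series bounds the length of the whole run by a multiple of the initial $\|\Pi r\|$. By the bound for the first segment, this is at most a multiple of the square root of the total decrease. The induction is complete.

It follows that the step lengths are summable. Every leaf value is a coordinate of a step, so $\sum_m\sup|f_m|<\infty$. Every node value is at most $(1+\lambda)\sup|f_m|$ in absolute value. Both IFAs are therefore bounded by a constant times $\sup|f_m|$. The validation residuals are bounded, so TreeInner converges too. ∎

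### 7.2 Proof for Proposition 2

Put $\beta=\alpha/(1+\lambda)\in(0,1)$ and $e=y_{i_0}-y_{i_0'}\ne0$. Let $r=(r_0,r_1,r_2)$ be the current residuals at rows $i_0,i_1,i_2$. Define the subsamples

$$U=\{i_0,i_1,i_2\},\qquad U'=\{i_0',i_1,i_2\},\qquad V=\{i_0,i_1\}.$$

**Step 1: two subsamples that commute.** Put $g=\beta(r_0,r_1,r_0)$. Let $\mathcal C$ be the set of $r$ for which the following decisions are made with strict inequalities:

- on $V$, with residuals $r$, the root is split;
- on $U$, both with residuals $r$ and with residuals $r-g$, the root is split on feature 1 and the node $\{i_0,i_2\}$ is then split.

The set $\mathcal C$ is open and invariant under nonzero scaling. We claim that it contains $(0,1,\varepsilon)$ for small $\varepsilon>0$. There $r$ and $r-g$ have the form $(0,u,\varepsilon)$ with $u\in\{1,1-\beta\}$. As $\varepsilon\to0$, the root gains of features 1 and 2 on $U$ tend to

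$$u^2\Big(\frac1{1+\lambda}-\frac1{3+\lambda}\Big)>u^2\Big(\frac1{2+\lambda}-\frac1{3+\lambda}\Big)>0.$$

The gains on $\{i_0,i_2\}$ and on $V$ are $\varepsilon^2$ and $1$ times $\frac1{1+\lambda}-\frac1{2+\lambda}$, which is positive. This proves the claim.

Let $r\in\mathcal C$. The stump on $V$ is constant on each of the three leaves of the tree on $U$, with values $g$. Drawing $V$ and then $U$ adds $g+\beta(r-g)$ on these leaves. Drawing $U$ and then $V$ adds $\beta r+(1-\beta)g$. The two orders therefore produce the same function on $\mathbb R^p$.

Let $a_U,a_V$ be the linear maps from residuals to the contributions of these two trees to $\Lambda$. The two orders give contributions that differ by

$$a_V(r)+a_U(r-g)-a_U(r)-(1-\beta)a_V(r)=a_V(g)-a_U(g).$$

For PreDecomp, $a_V=0$ and the difference is

$$\alpha\beta r_0\Big(\frac2{2+\lambda}-\frac1{1+\lambda}\Big)=\frac{\alpha\beta\lambda\,r_0}{(1+\lambda)(2+\lambda)}.$$

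For TreeSHAP it is

$$\beta\Big(\frac{2g_0+g_1}3-\frac{g_0+g_1}2\Big)=\frac{\beta^2(r_0-r_1)}6.$$

Both are nonzero on the open set $\mathcal C'=\{r\in\mathcal C:r_0\ne0,\ r_0\ne r_1\}$.

**Step 2: reaching $\mathcal C'$.** Start from $r=(e,0,0)$. Drawing $\{i_0\}$ exactly $b$ times gives $e(\delta,\delta-1,\delta-1)$, where $\delta=(1-\beta)^b$. Now draw $\{i_0,i_2\}$ exactly $j$ times. For small $\delta$ the gain is positive each time, and the result is

$$r^*=e\big(\varepsilon\delta,\ \varepsilon\delta-1,\ \varepsilon(\delta-1)\big),\qquad\varepsilon=(1-\beta)^j.$$

Choosing first $j$ and then $b$ large gives $r^*\in\mathcal C'$. By continuity, these draws send a neighborhood of $(e,0,0)$ into a compact subset of $\mathcal C'$. On that subset, the differences in Step 1 have absolute value at least some $d>0$.

To reach this neighborhood, draw $U'$ repeatedly. Let $\tilde r$ be the residual vector on $U'$, and let $P$ be as in Section 7.1. Only splits with positive gain are made, and the root split is the best one. Hence $\tilde r^\top P\tilde r$ is at least

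$$\max\Big\{\frac{\tilde r_1^2}{1+\lambda}+\frac{(\tilde r_0+\tilde r_2)^2}{2+\lambda},\ \frac{\tilde r_2^2}{1+\lambda}+\frac{(\tilde r_0+\tilde r_1)^2}{2+\lambda}\Big\}\ge c\|\tilde r\|^2$$

for some $c>0$. By (7), $\tilde r\to0$ geometrically, which means that $r\to(e,0,0)$. So a bounded number of prescribed draws leads from any bounded set into the compact subset above. The number of draws can be given either parity.

**Step 3: recurrence.** Let $\mathcal A$ be the event that $\operatorname{osc}(f_{[m]})\le H$ for infinitely many $m$. At such a time, all residuals lie within $H'=H+\max_{i,j}|y_i-y_j|$ of $r_0$. The gain of any split on any subsample is then

$$r_0^2\Big(\frac{N_{t'}^2}{N_{t'}+\lambda}+\frac{N_{t''}^2}{N_{t''}+\lambda}-\frac{N_t^2}{N_t+\lambda}\Big)+O(|r_0|+1).$$

The bracket takes finitely many values, and they are negative because $\lambda>0$. So there is $C\ge2H'$ such that no split is made while $|r_0|>C$.

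In that case a nonempty subsample adds a constant to the model. This constant has the sign of $r_0$, and its size lies between $\beta|r_0|/2$ and $|r_0|+H'$. The oscillation is unchanged, and $|r_0|\le C$ after finitely many such rounds. Therefore, almost surely on $\mathcal A$, the residual vector visits a fixed bounded set infinitely often.

**Step 4: anti-concentration.** Take $M$ even, and group the rounds into blocks $(2j-1,2j)$. Let $\mathcal G$ be the $\sigma$-field generated by the models $f_{[2j]}$, $j\ge0$. They form a Markov chain on a countable set. Given $\mathcal G$, the blocks are independent, and block $j$ is a pair of subsamples conditioned to lead from $f_{[2j-2]}$ to $f_{[2j]}$.

Call block $j$ *ambiguous* if two such pairs have contributions to $\Lambda$ that differ by at least $d$. This property is $\mathcal G$-measurable. Let $K_M$ count the ambiguous blocks up to round $M$. By Steps 1–3 and the conditional Borel–Cantelli lemma, $K_M\to\infty$ almost surely on $\mathcal A$. In an ambiguous block, each of the two pairs has conditional probability at least $p_1=\min(q,1-q)^{2n}$.

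Let $Q(\xi)$ be the largest probability that $\xi$ lies in a closed interval of length $d/2$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that independent variables satisfy

$$Q\Big(\sum_j\xi_j\Big)\le C_0\Big(\sum_j\big(1-Q(\xi_j)\big)\Big)^{-1/2}$$

with an absolute constant $C_0$. We apply it conditionally on $\mathcal G$ and cover an interval of length $2H$ by intervals of length $d/2$. This gives

$$\mathbb P\big(|\Lambda_M-u_M(f_{[M]})|\le H\mid\mathcal G\big)\le\frac{C_0(1+4H/d)}{\sqrt{p_1K_M}}.$$

The right side tends to zero on $\mathcal A$. Off $\mathcal A$, we have $\operatorname{osc}(f_{[M]})>H$ for all large $M$. Dominated convergence now gives (1) along even $M$. For odd $M$, use the blocks $(2j,2j+1)$ and condition on $S_1$ as well.

Finally, local accuracy gives $\operatorname{osc}(f_{[M]})\le\sum_k\operatorname{osc}(\phi_{[M],k})$. The remaining assertions follow from (1) with $u_M=0$. ∎

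### 7.3 Proof for Proposition 3

Each $f_{[m]}(c)$ is a convex combination of $f_{[m-1]}(c)$ and an average of labels, so $|f_{[m]}|\le B$. The variance formula in part 1 follows from (3) and (5).

By Lemma 3, it suffices to prove parts 2 and 3 for the stationary sum $\alpha n^{-1/2}\sum_{m\le M}\xi_m$, where

$$\xi_m=\sum_{k,c}b_{k,c}(A_{m,k}R_m)(c).$$

**Decay of dependence.** We use the coupling of Wu and Shao (2004). Mark with a star the variables obtained by replacing all rounds $m\le0$ with independent copies. For $j\ge1$,

$$\|R_j-R_j^*\|_1\le\theta^{j-1}\|F_0-F_0^*\|_1 .$$

Lemma 2 with $\varepsilon=\theta^{j/2}$ and Markov's inequality give $\mathbb P(T_j\ne T_j^*)\le C\theta^{\eta j/2}$. When the trees agree, $|\xi_j-\xi_j^*|\le C\|R_j-R_j^*\|_1$. When they differ, we use the Cauchy–Schwarz inequality and the bounded fourth moments. Together these give

$$\|\xi_j-\xi_j^*\|_{L^2}\le C\theta^{\eta j/8},$$

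uniformly in $n$. The variable $\xi_j^*$ is independent of $\xi_0$ and has the law of $\xi_j$. So a bound of the same form holds for $|\operatorname{Cov}(\xi_0,\xi_j)|$. By Jensen's inequality, it also holds for $\|\xi_j-\mathbb E(\xi_j\mid S_1,\dots,S_j)\|_{L^2}$.

Theorem 21.1 of Billingsley (1968) applies to a stationary square-integrable function of an iid sequence whenever these last approximation errors are summable. It gives the central limit theorem with variance $\sum_{j\in\mathbb Z}\operatorname{Cov}(\xi_0,\xi_j)$. If that variance is zero, Chebyshev's inequality gives the degenerate limit. This proves part 2, with

$$\sqrt n\,v_n=\alpha\,\mathbb E\xi_0,\qquad ns_n^2=\alpha^2\sum_{j\in\mathbb Z}\operatorname{Cov}(\xi_0,\xi_j).$$

**The limiting constants.** We have $T(tz)=T(z)$ for $t\ne0$, so $a$ is odd and homogeneous of degree one. Section 6.3 gives $\mathbb E\xi_0\to\mathbb Ea(R_0^\infty)=0$. The covariance bound is uniform in $n$, so dominated convergence gives

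$$ns_n^2\to s^2=\alpha^2\sum_{j\in\mathbb Z}\mathbb E\,a(R_0^\infty)\,a(R_j^\infty).$$

We evaluate this sum by a Hermite expansion, as in Breuer and Major (1983). Let $\tau_d^2$ be the squared $L^2$ norm of the degree-$d$ Hermite component of $a(\zeta)$. Only odd $d$ occur, and $\tau^2=\sum_{d\ge3}\tau_d^2$. By (6) and Mehler's formula,

$$\mathbb E\,a(R_0^\infty)\,a(R_j^\infty)=\nu\sum_d\rho_j^d\,\tau_d^2\qquad(j\ge1).$$

Summing the geometric series in $j$ yields

$$s^2=\frac{2\alpha^2(1-q)}{(2-\alpha)q}\sum_{d\text{ odd}}\tau_d^2\Big(1-\frac{2(\alpha/2)^d}{1-(1-\alpha)^d}\Big).\tag{8}$$

The bracket vanishes for $d=1$, so the linear part of the attribution cancels over the rounds. For $d\ge3$ the fraction is positive and at most $2(\alpha/2)^3/\alpha=\alpha^2/4$. This proves part 3. ∎

### 7.4 Proof for Proposition 4

**Every tree is reachable.** Fix a fully grown tree $T$. For an inner node $t$ with children $t',t''$, let $\psi_t=\mathbf 1_{t'}/\pi(t')-\mathbf 1_{t''}/\pi(t'')$. Put

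$$z=\sum_t\varepsilon^{\operatorname{depth}(t)}\psi_t .$$

On $t$, the function $z$ equals a constant plus $\varepsilon^{\operatorname{depth}(t)}(\psi_t+O(\varepsilon))$. The gain of a split is the squared norm of the projection of $z$ onto the corresponding contrast $\psi$. Distinct splits have nonproportional contrasts. By the strict Cauchy–Schwarz inequality, for small $\varepsilon$ the split of $T$ is the unique best split at every node. So $T(z)=T$ on a nonempty open set.

The vector $\zeta$ has a positive density. If $\tau=0$, every $a_T$ therefore agrees with one linear map almost everywhere on an open set, and hence equals it. The converse is immediate.

**PreDecomp.** A tree that makes all its splits on feature $k$ first gives

$$A_k^Tz=\mathbb E_\pi(z\mid X_k)-\mathbb E_\pi z.$$

A tree that makes them last gives

$$A_k^Tz=z-\mathbb E_\pi(z\mid X_{-k}).$$

For the value at $c$, let $z$ be the indicator of a cell $c''$ with $c''_k\ne c_k$ and $c''_{-k}\ne c_{-k}$. The two trees give $-\pi_{c''}$ and $0$. For the difference between $c$ and $c'$, let $z$ be the indicator of $c$. They give $0$ and $1-\mathbb P(X_k=c_k\mid X_{-k}=c_{-k})>0$.

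**TreeSHAP.** Suppose that the features are independent. The weights at a split then depend only on the marginal law of the split feature. Hence $v_{\mathbf x}(J)=\mathbb E_\pi(z\mid X_J=\mathbf x_J)$ for every tree, and $a_T$ does not depend on $T$.

Otherwise, let $j$ be the least index for which $X_1,\dots,X_j$ are not mutually independent. There is a function $z$ of $X_j$ alone such that $h=\mathbb E_\pi(z\mid X_1,\dots,X_{j-1})$ is not constant. A tree that makes all its splits on feature $j$ first gives zero attribution to every other feature.

Now take a tree $T$ that resolves the features in the order $1,2,\dots,p$, and write $h_J=\mathbb E_\pi(h\mid X_{J\cap\{1,\dots,j-1\}})$. If $j\in J$, then $v_{\mathbf x}(J)=z(\mathbf x)$. If $j\notin J$, then $v_{\mathbf x}(J)=h_J(\mathbf x)$, because $X_1,\dots,X_{j-1}$ are independent. For $k<j$ we obtain

$$\operatorname{Cov}_\pi(h,A_k^Tz)=\sum_{J\not\ni j,k}\frac{|J|!\,(p-|J|-1)!}{p!}\big(\operatorname{Var}h_{J\cup\{k\}}-\operatorname{Var}h_J\big).\tag{9}$$

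Every variance difference is nonnegative. Those with $J=\{1,\dots,k-1\}$ add up, over $k<j$, to $\operatorname{Var}h>0$. So $A_k^Tz$ is nonconstant for some $k<j$, and a difference of two of its values distinguishes the two trees. ∎

### 7.5 Proof for Proposition 5

Let $\pi_c'$ and $\bar y_c'$ be the validation frequency and mean label of cell $c$. Put $W_c=\sqrt n(\bar y_c'-\bar y_c)$, with $W_c=0$ if the cell has no validation row. In the stationary process, round $m$ contributes

$$\langle A_{m,k}R_m,\ W-F_{m-1}\rangle_{\pi'}$$

to TreeInner. The ergodic theorem and Lemma 3 give the convergence in part 1, with

$$\gamma_{n,k}=\big\langle\mathbb EA_{0,k}R_0,\ W\big\rangle_{\pi'}-\mathbb E\big\langle A_{0,k}R_0,\ F_{-1}\big\rangle_{\pi'}.$$

Subtracting $f^*(\mathbf x)$ from every label changes neither $W$ nor any $Z_m$. It therefore leaves $\gamma_{n,k}$ unchanged, which completes part 1.

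As $n\to\infty$, the vector $W$ is bounded in probability over the data, and $\pi'\to\pi$. By oddness and Section 6.3, $\mathbb EA_{0,k}R_0\to0$. So the first term vanishes. By (5) and homogeneity,

$$\gamma_{n,k}\to-\mathbb E\big\langle A_k^{T(R_0^\infty)}R_0^\infty,\ F_{-1}^\infty\big\rangle_\pi=\frac\alpha2\,\nu\,\Gamma_k=\frac{\alpha(1-q)}{(2-\alpha)q}\,\Gamma_k .$$

For PreDecomp, every fully grown tree splits on feature $k$ at least once, and every split almost surely has positive gain for $\zeta$. Hence $\Gamma_k>0$. For TreeSHAP with independent features, the calculation in (9) writes $\langle A_k^Tz,z\rangle_\pi$ as a sum of nonnegative terms. One of them is $p^{-1}\mathbb E_\pi\operatorname{Var}_\pi(z\mid X_{-k})$, which is almost surely positive for $z=\zeta$. This proves part 2.

By (2), the total gain of feature $k$ in round $m$ is

$$\sum_c\frac{N_{m,c}}n\,(A_{m,k}R_m)(c)\,R_{m,c}.$$

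Its stationary mean tends to $q\nu\Gamma_k$. The ergodic theorem and Lemma 3 give part 3.

For Remark 1, the midpoint rule replaces $F_{-1}$ by $F_{-1}+\frac\alpha2w_0R_0$. In the Gaussian limit this has conditional mean zero given $R_0^\infty$, by (5). The limiting growth rate is therefore zero. ∎
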